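# On equality in the balanced truncation error bound and the sign patterns that permit it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reiter, Damm, Embree and Gugercin showed that balanced truncation of a single-input, single-output (SISO) system attains its $\mathcal H_\infty$ error bound when the truncated sign parameters agree. We give a necessary and sufficient condition for equality, valid for all stable, minimal, continuous-time systems of finite order. We then study the converse of their theorem for SISO systems with distinct Hankel singular values. The converse holds generically, but fails for an explicit system of order four. We determine exactly which sign patterns occur among the exceptions. We also prove that there are no exceptions at reduced order $r$ if $\sum_{k\le r}\arcsin(\sigma_{r+1}/\sigma_k)\le\pi/2$, and that no weaker condition on $\sigma_1,\dots,\sigma_{r+1}$ excludes them.

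## 1. Introduction

The $\mathcal H_\infty$ error of balanced truncation is at most twice the sum of the distinct truncated Hankel singular values [2, 4]. Several conditions are known to make this bound exact for SISO systems. Liu, Sreeram and Teo [6] treated state-space symmetric systems. Reiter, Damm, Embree and Gugercin [12, Thm. 3.1] showed that it suffices for the truncated *sign parameters* to agree. They note that this also follows by adapting work of Opmeer and Reis [10], who bound the error from below for multi-input, multi-output (MIMO) systems with semidefinite Hankel operators. These are sufficient conditions, under which the error peaks at frequency zero.

This paper characterizes equality at every frequency. It has three main results.

1. For SISO and MIMO systems, with arbitrary multiplicities, equality reduces to one linear condition for each truncated singular value, at a common frequency and in common directions (Theorem 3.1).
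2. For SISO systems with distinct Hankel singular values, equality is possible with mixed truncated signs. A combinatorial rule decides exactly which sign patterns allow this for some choice of the other parameters (Theorem 4.1).
3. In the same class, a sharp separation condition on $\sigma_1,\dots,\sigma_{r+1}$ makes the sign condition of [12] necessary as well as sufficient (Theorem 5.1).

Section 2 collects background. Section 3 derives the equality criteria and gives a counterexample to the converse of [12, Thm. 3.1]. Section 4 classifies sign patterns, and Section 5 treats separated singular values.

## 2. Balanced truncation model reduction

Let $G(s)=C(sI-A)^{-1}B$ be a real, asymptotically stable, minimal system of order $n$. We omit the feedthrough term, which cancels in the error. We take the realization to be balanced:
$$A\Sigma+\Sigma A^\top+BB^\top=0,\qquad A^\top\Sigma+\Sigma A+C^\top C=0,$$
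where $\Sigma=\operatorname{diag}(\sigma_1I_{m_1},\dots,\sigma_qI_{m_q})$ and $\sigma_1>\dots>\sigma_q>0$.

For $K\subset\{1,\dots,q\}$, let $G_K$ be the transfer function of the subsystem $(A_{KK},B_K,C_K)$ formed from the blocks in $K$. Each such subsystem satisfies the same equations with Gramian $\Sigma_K$. It is asymptotically stable because no singular value is split [11]. The balanced truncation $G_r$ corresponds to $K=\{1,\dots,\ell\}$, where $1\le \ell<q$ and $r=m_1+\dots+m_\ell$. It satisfies
$$\|G-G_r\|_{\mathcal H_\infty}\le 2(\sigma_{\ell+1}+\dots+\sigma_q).\tag{1}$$

We need the identities behind Enns's proof of (1). For disjoint index sets $K,L$ and $\omega\in\mathbb R$, put $\Phi=(\mathrm i\omega I-A_{KK})^{-1}$ and
$$\psi=\mathrm i\omega I-A_{LL}-A_{LK}\Phi A_{KL},\quad \beta=B_L+A_{LK}\Phi B_K,\quad \gamma=C_L+C_K\Phi A_{KL}.$$

**Lemma 2.1** (Enns [2]). *The matrix $\psi$ is invertible, $(G_{K\cup L}-G_K)(\mathrm i\omega)=\gamma\psi^{-1}\beta$, and*
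$$\psi\Sigma_L+\Sigma_L\psi^*=\beta\beta^*,\qquad \psi^*\Sigma_L+\Sigma_L\psi=\gamma^*\gamma.\tag{2}$$
*Moreover, $\|G_{K\cup L}-G_K\|_{\mathcal H_\infty}\le2\sum_{j\in L}\sigma_j$.*

*Proof.* The first two claims follow by block elimination in the subsystem $K\cup L$. To obtain (2), compress its Lyapunov equations with $[A_{LK}\Phi\;\; I]$ and $\begin{bmatrix}\Phi A_{KL}\\ I\end{bmatrix}$, respectively.

Suppose $L=\{j\}$. For a unit vector $u$ and $z=\psi^{-1}\beta u$, (2) gives
$$\|\gamma z\|^2=2\sigma_j\operatorname{Re}(z^*\beta u)\le2\sigma_j\|\beta^*z\|=2\sigma_j\|\gamma z\|.\tag{3}$$
Thus $\|\gamma z\|\le2\sigma_j$. The general bound follows by adding one block at a time. ∎

### 2.1. The canonical form

Let $\mathcal S_n$ denote the stable, minimal SISO systems of order $n$ with $n$ distinct Hankel singular values. By Ober's theorem [9], each has a balanced realization $(A,b,c)$ with
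$$a_{kl}=-\frac{b_kc_l}{\lambda_k+\lambda_l},\qquad c_k=s_kb_k,\qquad\lambda_k=s_k\sigma_k.\tag{4}$$
Here $s_k\in\{\pm1\}$ are the *sign parameters*, and we call the numbers $b_k>0$ the *gains*. Conversely, any $\sigma_1>\dots>\sigma_n>0$, any signs and any gains define a balanced system in $\mathcal S_n$. We say that the truncated signs $s_{r+1},\dots,s_n$ are *mixed* if they are not all equal.

## 3. Error bound results

### 3.1. A necessary and sufficient condition for equality

Fix $K=\{1,\dots,\ell\}$ and $L=\{\ell+1,\dots,q\}$. Write $\psi_{lj}$, $\beta_j$, $\gamma_j$ for the blocks of $\psi,\beta,\gamma$. Then $(\psi_{jj},\beta_j,\gamma_j)$ is the triple that Lemma 2.1 associates with $K$ and $\{j\}$.

**Theorem 3.1.** *Let $G$ be as in Section 2, with any number of inputs and outputs and any multiplicities. For $\omega\in\mathbb R$ and complex unit vectors $u,v$, the following are equivalent.*

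*(a) $v^*(G-G_r)(\mathrm i\omega)u=2\sum_{j\in L}\sigma_j$.*

*(b) $v^*(G_{K\cup\{j\}}-G_r)(\mathrm i\omega)u=2\sigma_j$ for every $j\in L$.*

*(c) For every $j\in L$ there is $z_j\in\mathbb C^{m_j}$ with*
$$\beta_j^*z_j=u,\qquad\gamma_jz_j=v,\qquad(\psi_{jj}-\psi_{jj}^*)z_j=0.$$

*Equality holds in (1) if and only if these conditions hold for some $\omega\ge0$, $u$ and $v$.*

*Proof.* (a)⇒(b). Split the error as $(G_{K\cup\{j\}}-G_r)+(G-G_{K\cup\{j\}})$. Lemma 2.1 bounds the two terms by $2\sigma_j$ and $2\sum_{l\in L\setminus\{j\}}\sigma_l$. Under (a), both bounds must be attained at $(\omega,u,v)$.

(b)⇒(c). Let $z=\psi_{jj}^{-1}\beta_ju$. Since $v^*\gamma_jz=2\sigma_j$, equality holds in (3). Hence $\gamma_jz=2\sigma_jv$ and $\beta_j^*z=2\sigma_ju$. It follows that
$$2\sigma_j\psi_{jj}z=\beta_j\beta_j^*z=\sigma_j(\psi_{jj}+\psi_{jj}^*)z,$$
so we may take $z_j=z/(2\sigma_j)$.

(c)⇒(a). The diagonal blocks of (2) give $\beta_ju=2\sigma_j\psi_{jj}z_j=\gamma_j^*v$ for every $j$. For $l\ne j$, the off-diagonal blocks give
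$$\sigma_j\psi_{lj}z_j+\sigma_l\psi_{jl}^*z_j=\beta_lu,\qquad \sigma_j\psi_{jl}^*z_j+\sigma_l\psi_{lj}z_j=\gamma_l^*v=\beta_lu.$$
Since $\sigma_l\ne\sigma_j$, we obtain $\psi_{lj}z_j=\beta_lu/(\sigma_l+\sigma_j)$. This formula also holds for $l=j$. Define $\alpha_j$ by the partial fraction expansion
$$\prod_{j\in L}\frac{t-\sigma_j}{t+\sigma_j}=1-\sum_{j\in L}\frac{\alpha_j}{t+\sigma_j}.$$
Setting $t=\sigma_l$ shows that $z=(\alpha_jz_j)_{j\in L}$ solves $\psi z=\beta u$. Expanding at $t=\infty$ gives $\sum\alpha_j=2\sum\sigma_j$. Therefore $\gamma\psi^{-1}\beta u=\gamma z=2(\sum\sigma_j)v$.

Finally, the error is real and strictly proper, so its norm is attained at a finite $\omega\ge0$. ∎

**Remark 3.1.** For general projection methods, Leiter and Zelazo [5, Prop. 3] observe that a telescoping error bound is tight exactly when the *successive* errors align. Condition (b) is different, because each truncated block is tested against the same model $G_r$. In particular, no coupling between truncated blocks appears in (c).

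**Remark 3.2.** If the truncated singular values are simple, (c) says that each $\psi_{jj}$ is real and each $\gamma_j\beta_j$ is a positive multiple of $vu^*$. The first requirement is automatic at $\omega=0$. In the sign-symmetric SISO realization used in [12], we have $\gamma_j\beta_j=s_j\beta_j^2\neq0$. At $\omega=0$ the second requirement is thus the sign condition of [12].

### 3.2. The SISO case

Let $G\in\mathcal S_n$ have the form (4), so that $\ell=r$. Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. For fixed $\omega$, define
$$f(\lambda)=1-c_K(\lambda I+\Lambda)^{-1}\Phi\, b_K.$$
This function depends only on $\omega$ and the reduced model. We call $\omega>0$ *resonant* if, for some real $\theta$ and all $j>r$,
$$s_j\frac{f(\lambda_j)}{\overline{f(\lambda_j)}}=e^{2\mathrm i\theta},\qquad s_jb_j^2\operatorname{Im}\big(f'(\lambda_j)\overline{f(\lambda_j)}\big)=\omega.\tag{5}$$

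**Theorem 3.2.** *For $G\in\mathcal S_n$, equality holds in (1) if and only if the truncated signs agree or there is a resonant frequency. For fixed singular values and fixed signs that are mixed in the truncated part, the gains giving equality lie in a semialgebraic subset of $\mathbb R^n$ of dimension at most $r$.*

*Proof.* For real $\lambda,\mu$ away from the poles, let
$$h=h(\lambda,\mu)=c_K(\mu I+\Lambda)^{-1}\Phi(\lambda I+\Lambda)^{-1}b_K.$$
With $S_1=\operatorname{diag}(s_1,\dots,s_r)$, we have $\Phi^\top=S_1\Phi S_1$. Hence also $f(\lambda)=1-c_K\Phi(\lambda I+\Lambda)^{-1}b_K$, and (4) gives
$$\beta_j=b_jf(\lambda_j),\qquad\gamma_j=s_jb_jf(\lambda_j),\qquad \operatorname{Im}\psi_{jj}=\omega-s_jb_j^2\operatorname{Im}h(\lambda_j,\lambda_j).$$

The identity $A_{KK}\Lambda+\Lambda A_{KK}=-b_Kc_K$ implies
$$(\mu I+\Lambda)\overline\Phi+\Phi(\lambda I+\Lambda)=\Phi b_Kc_K\overline\Phi+\mu\overline\Phi+\lambda\Phi.$$
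Multiplying by $c_K(\mu I+\Lambda)^{-1}$ on the left and $(\lambda I+\Lambda)^{-1}b_K$ on the right yields
$$\lambda h+\mu\overline h=1-f(\mu)\overline{f(\lambda)}.$$
Take the real part at $\mu=-\lambda$. Separately, divide the imaginary part by $\lambda-\mu$ and let $\mu\to\lambda$. This gives
$$\operatorname{Re}\big(f(\lambda)\overline{f(-\lambda)}\big)=1,\qquad \operatorname{Im}h(\lambda,\lambda)=\operatorname{Im}\big(f'(\lambda)\overline{f(\lambda)}\big).\tag{6}$$
In particular, $f(\lambda_j)\ne0$ for $j>r$.

Theorem 3.1(c) asks that each $\psi_{jj}$ be real and that $\gamma_j/\overline{\beta_j}$ be independent of $j$. This is (5). At $\omega=0$ the function $f$ is real, so (5) says exactly that the truncated signs agree.

Now let these signs be mixed. After eliminating $\theta$, the first part of (5) is a real algebraic condition on $(b_1,\dots,b_r,\omega)$. It fails for large $\omega$, since $f(\lambda_j)\to1$. Its solution set therefore has dimension at most $r$. The second part of (5) determines the remaining gains. ∎

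### 3.3. An example with mixed signs and an exact bound

**Example 3.1.** Take $n=4$, $r=2$, and
$$(\lambda_1,\dots,\lambda_4)=(20,-13,12,-8),\qquad (b_1^2,\dots,b_4^2)=\Big(\frac{560}{33},\frac{182}{165},\frac{64}{105},\frac{189}{20}\Big).$$
At $\omega=1$ we find
$$f(\lambda)=\frac{\lambda^2-64+21\mathrm i(\lambda-12)}{(\lambda+20)(\lambda-13)}.$$

| $j$ | $s_j$ | $f(\lambda_j)$ | $\operatorname{Im}\big(f'(\lambda_j)\overline{f(\lambda_j)}\big)$ |
|---|---|---|---|
| 3 | $+1$ | $-5/2$ | $105/64$ |
| 4 | $-1$ | $5\mathrm i/3$ | $-20/189$ |

Thus (5) holds with $\theta=0$. Although $s_3\ne s_4$,
$$\|G-G_2\|_{\mathcal H_\infty}=G(\mathrm i)-G_2(\mathrm i)=40=2(\sigma_3+\sigma_4).$$

### 3.4. Extension to singular perturbation balancing

The reciprocal system $(A^{-1},A^{-1}B,CA^{-1})$ is balanced with Gramian $\Sigma$. Its balanced truncation error has the same norm as the singular perturbation error of $G$ [7]. Theorems 3.1 and 3.2, applied to the reciprocal system, therefore decide equality for that method. Taking reciprocals is an involution that preserves the sign parameters [12, Sec. 3.3]. Hence Theorems 4.1 and 5.1 below hold unchanged for singular perturbation balancing.

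## 4. On the sign patterns that permit equality

We first express resonance through polynomials, then prove an oscillation lemma, and finally classify the signs.

### 4.1. A polynomial form of resonance

Fix singular values and signs. Put $x_l=\sigma_l^2$ and $D(x)=\prod_{k\le r}(x_k-x)$. For real polynomials $P,Q$ of degree at most $r$, set $H=PQ$ and consider the following conditions.

- **(P1)** $P(\lambda)P(-\lambda)+Q(\lambda)Q(-\lambda)=D(\lambda^2)$.
- **(P2)** $(-1)^{r-k}s_kH(\sigma_k)<0$ for $k\le r$.
- **(P3)** For $j>r$, we have $s_jH'(\sigma_j)>0$. Moreover, $P(\sigma_j)=0$ if $s_j=1$, and $Q(\sigma_j)=0$ if $s_j=-1$.

Define $U(\lambda^2)=P(\lambda)P(-\lambda)$, $V(\lambda^2)=Q(\lambda)Q(-\lambda)$ and $R=U/D$. Both $U$ and $V$ are nonnegative on $(-\infty,0]$. Thus (P1) implies
$$1-R=V/D,\qquad 0\le R\le1\ \text{ on }[-\infty,0].\tag{7}$$

**Lemma 4.1.** *(a) If (P1)–(P3) hold, then $\omega=1$ is resonant for some choice of gains.*

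*(b) If a system in $\mathcal S_n$ has a resonant frequency, then some pair satisfies (P1) and (P3). After an arbitrarily small change of $\sigma_{r+1},\dots,\sigma_n$, some pair satisfies (P1)–(P3), has $U(x_k)\ne0$ for $k\le r$, and makes each $x_j$, $j>r$, a simple zero of $UV$.*

*Proof.* Let $\Pi(\lambda)=\prod_{k\le r}(\lambda+\lambda_k)$. Then $p=\Pi f$ is monic of degree $r$. Given $\theta$, define real polynomials $P,Q$ by
$$e^{-\mathrm i\theta}p(\lambda)=Q(-\lambda)+\mathrm iP(\lambda).\tag{8}$$
The first identity in (6) is (P1). The first part of (5) is the vanishing requirement in (P3). Furthermore, for real $\lambda$,
$$\Pi(\lambda)^2\operatorname{Im}\big(f'(\lambda)\overline{f(\lambda)}\big)=P'(\lambda)Q(-\lambda)+Q'(-\lambda)P(\lambda).$$
Under the vanishing requirement, the value at $\lambda_j$ is $P'(\sigma_j)Q(-\sigma_j)$ if $s_j=1$, and $Q'(\sigma_j)P(-\sigma_j)$ if $s_j=-1$. By (P1) and $D(x_j)>0$, it has the sign of $H'(\sigma_j)$. Hence (P3) holds exactly when (5) can be solved with this $\theta$ and positive $b_{r+1},\dots,b_n$.

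Next, write $w=\Phi b_K$, so that $f(\lambda)=1-\sum_k s_kb_kw_k/(\lambda+\lambda_k)$. The $k$th row of $(\mathrm i\omega I-A_{KK})w=b_K$ reads $\mathrm i\omega w_k=b_kf(\lambda_k)$. Thus $f$ has residue $\mathrm is_kb_k^2f(\lambda_k)/\omega$ at $-\lambda_k$. Equivalently,
$$p(-\lambda_k)=\mathrm it_kp(\lambda_k),\qquad t_k=\frac{b_k^2}{2\sigma_k\omega}\prod_{l\le r,\ l\ne k}\frac{\lambda_l-\lambda_k}{\lambda_l+\lambda_k}.\tag{9}$$
Since $w$ is unique, these relations determine the monic polynomial $p$. The sign of $t_k$ is $(-1)^{r-k}$. Put $\tau_k=t_k$ if $s_k=1$, and $\tau_k=-1/t_k$ otherwise. Then (9) becomes $p(-\sigma_k)=\mathrm i\tau_kp(\sigma_k)$, that is,
$$Q(\sigma_k)=-\tau_kP(\sigma_k),\quad P(-\sigma_k)=\tau_kQ(-\sigma_k),\quad \operatorname{sign}\tau_k=(-1)^{r-k}s_k.\tag{10}$$

(a) Comparing leading coefficients in (P1) shows that (8) defines a monic $p$ for some $\theta$. Put $\tau_k=-Q(\sigma_k)/P(\sigma_k)$. Conditions (P1) and (P2) give (10), so (9) with $\omega=1$ defines positive gains $b_1,\dots,b_r$. For these gains $f=p/\Pi$, and (P3) supplies the remaining gains.

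(b) The first claim has been shown. For the second, note that $p(\pm\sigma_k)\ne0$. Otherwise both values would vanish by (9), and $D(\lambda^2)$ would have a double zero.

Now vary $\theta$ slightly in (8). The zeros in (P3) are simple, so they persist, and we take them as the new $\sigma_j$. Avoiding finitely many angles ensures $P(\pm\sigma_k)\ne0$. Then $U(x_k)\ne0$, and (10) gives (P2).

It remains to prevent $P$, or $Q$, from vanishing at both $\sigma$ and $-\sigma$ for some $0<\sigma<\sigma_r$. Such a $\sigma$ is a zero of $\operatorname{Im}\big(p(\lambda)\overline{p(-\lambda)}\big)$. This polynomial is independent of $\theta$ and nonzero at $\sigma_1$, so there are finitely many candidates $\sigma$. For each of them $p(\sigma)\ne0$ by (6), so only finitely many further angles are excluded. ∎

### 4.2. An oscillation lemma

The next proof uses the chord diagram formed by the preimage of the real line under a real rational function. We take this tool from [3, 8].

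**Lemma 4.2.** *Let $R(x)=a_0+\sum_{k=1}^ra_k/(x_k-x)$ be real, with $x_r<\dots<x_1$, $0\le a_0\le1$ and $a_1,\dots,a_r\ne0$. Let $y_m<\dots<y_1<x_r$ be points, each either low ($R<0$) or high ($R>1$). Suppose that $R$ takes a value $\ge0$ between $y_{i+1}$ and $y_i$ when both are low, and a value $\le1$ when both are high.*

*Put $J_k=(x_{k+1},x_k)$ for $k<r$, and $J_r=[y_1,x_r)$. Then there are indices $r\ge k_1>\dots>k_m\ge1$ such that $R$ omits $[0,1]$ on each $J_{k_i}$, and $k_i-k_{i+1}\ge2$ whenever $y_i$ and $y_{i+1}$ are of the same kind.*

*Proof.* **Step 1: reduction to generic $R$.** For small $\varepsilon>0$, the hypotheses hold with strict inequalities for the levels $-\varepsilon$ and $1+\varepsilon$. They then survive small changes of $a_1$. Suppose the conclusion holds at these levels along a sequence of perturbations tending to $R$. Passing to a subsequence with constant indices shows that $R$ omits $(-\varepsilon,1+\varepsilon)$ on each $J_{k_i}$. After rescaling, we may therefore assume strict inequalities and perturb $a_1$ freely.

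We arrange that $\infty$ is not critical, that all critical points are simple, and that no nonreal critical point has a real critical value. For $r=1$ there are no critical points. For $r\ge2$, the first requirement is $\sum_{k\ge1}a_k\ne0$. The second holds unless $-a_1$ is one of the finitely many critical values of $\sum_{k\ge2}a_k(x_1-x)^2/(x_k-x)^2$. For the third, the critical value at a simple critical point $z$ has derivative $1/(x_1-z)$ with respect to $a_1$. This is nonreal when $z$ is nonreal.

**Step 2: a noncrossing matching.** Consider $\Gamma=\{z:\operatorname{Im}z>0,\ R(z)\in\mathbb R\}$. It contains no poles or critical points. It therefore consists of finitely many disjoint arcs, along each of which $R$ is strictly monotone.

Near a noncritical point of the circle $\mathbb R\cup\{\infty\}$, including a pole, $R$ is real only on that circle. So the arcs end at real critical points, and exactly one arc leaves each such point. The function $R$ decreases along an arc leaving a local minimum of $R|_{\mathbb R}$, and increases along an arc leaving a local maximum. The real critical points thus have a noncrossing perfect matching with the property
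$$\text{each pair consists of a minimum }a\text{ and a maximum }b\text{ with }R(a)>R(b).\tag{11}$$

Suppose a minimum $a$ and a maximum $b$ are adjacent on the circle, with no pole between them. Then $R(a)<R(b)$, so they have other partners $b'$ and $a'$, and
$$R(a')>R(b)>R(a)>R(b').$$
Deleting $a,b$ and pairing $a'$ with $b'$ preserves (11) and creates no crossing. We may therefore delete any run of an even number of consecutive critical points from an arc without poles.

**Step 3: the points to keep.** Count an end of an arc between poles as a minimum or a maximum according as $R$ tends to $-\infty$ or $+\infty$ there. On such an arc, an even number of critical points lies between any minimum and any maximum.

In $J_k$, $k<r$, keep one global maximum if both ends are minima, and one global minimum if both ends are maxima. Otherwise keep nothing.

Let $\Omega$ be the arc from $x_1$ through $\infty$ to $x_r$. Let $C_i$ be the component of $\{x\in\Omega:R(x)\notin[0,1]\}$ that contains $y_i$. By hypothesis, these components are distinct bounded intervals. Choose $\eta_i\in C_i$ to minimize $R$ if $y_i$ is low, and to maximize $R$ if $y_i$ is high. If $C_1$ reaches $x_r$, instead set $\eta_1=x_r$ and $k_1=r$. Call the $\eta_i\ne x_r$ *principal*.

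List $x_1,\eta_m,\dots,\eta_1,x_r$ along $\Omega$, without repetition. Between neighboring minima in this list, insert a point where $R$ is maximal on the intervening arc. Its value is $\ge0$, because the arc contains an endpoint of a low $C_i$ at which $R=0$. Likewise, between neighboring maxima insert a minimum, whose value is $\le1$.

Keep the principal and inserted points. All remaining critical points form even runs, and we delete them.

**Step 4: the partners.** All kept maxima on $\Omega$ have value $\ge0$. By (11), a principal minimum is therefore paired with a negative global maximum on some $J_k$, $k<r$. Similarly, a principal maximum is paired with a global minimum greater than $1$. In either case $R$ omits $[0,1]$ on that interval. Call its index $k_i$.

Two inserted points cannot be paired with each other, since their chord would separate a principal point from its partner. Hence every kept point of $\Omega$ is paired into some $J_k$, $k<r$, and each $J_k$ is used at most once. As we move away from $x_r$ along $\Omega$, the indices strictly decrease, because the matching is noncrossing. If $y_i$ and $y_{i+1}$ are of the same kind, the inserted point between $\eta_i$ and $\eta_{i+1}$ uses an index strictly between $k_{i+1}$ and $k_i$. ∎

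### 4.3. The classification

**Theorem 4.1.** *Let $1\le r<n$, and let $s_1,\dots,s_n\in\{\pm1\}$ with $s_{r+1},\dots,s_n$ mixed. Some system in $\mathcal S_n$ with these signs attains (1) at order $r$ if and only if there are indices $r\ge k_{r+1}>\dots>k_n\ge1$ such that*
$$s_{k_j}\ne s_{k_j+1}\quad(r<j\le n),\qquad k_j-k_{j+1}\ge2\ \text{ whenever }s_j=s_{j+1}\quad(r<j<n).\tag{12}$$

In words, each truncated state needs its own sign change in $s_1,\dots,s_{r+1}$. The changes are assigned in reverse order, and neighbors of equal sign may not use adjacent changes.

*Proof of necessity.* Theorem 3.2 provides a resonant frequency. Take the perturbed pair from Lemma 4.1(b). Then $R$ has simple poles at $x_1,\dots,x_r$, and $R(\infty)\in[0,1]$ by (7).

At $x_j$, $j>r$, the function $R$ crosses $0$ if $s_j=1$ and crosses $1$ if $s_j=-1$. Choose a point close to $x_j$ on the side where $R\notin[0,1]$. It is low if $s_j=1$ and high if $s_j=-1$.

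These $n-r$ points satisfy the separation hypothesis of Lemma 4.2. Otherwise, for some $j$ with $s_j=s_{j+1}$, the function $R$ would omit $[0,1]$ on $(x_{j+1},x_j)$. Then $H$ would have no zero in $(\sigma_{j+1},\sigma_j)$. But $H$ vanishes at both ends with derivatives of the same sign, a contradiction.

Lemma 4.2 now gives indices $k_j$ with the required spacing. If $k=k_j<r$, then $H$ has no zero on $[\sigma_{k+1},\sigma_k]$, and (P2) gives $s_k\ne s_{k+1}$. If $k_{r+1}=r$, then $H$ has no zero on $(\sigma_{r+1},\sigma_r]$. Its sign there is $s_{r+1}$ by (P3) and $-s_r$ by (P2), so $s_r\ne s_{r+1}$.

*Proof of sufficiency.* We construct $R$ first and then factor it. Put $\nu_{k_j}=-1$ if $s_j=1$, and $\nu_{k_j}=2$ if $s_j=-1$. Choose the remaining numbers among $\nu_0,\dots,\nu_r$ to be distinct points of $(0,1)$. By (12), $\nu_k\ne\nu_{k-1}$ for all $k$. Define
$$R(x)=\nu_0+\sum_{k=1}^r(\nu_k-\nu_{k-1})\frac{x_k}{x_k-x},\qquad x_k=N^{2(r-k)}.$$
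Let $\rho_k^\pm=\pm x_k/N$ for $k<r$, and $\rho_r^-=0$. As $N\to\infty$, the value of $R$ at each test point with index $k$ tends to $\nu_k$. Fix $N$ so that each such value lies in the same one of $(-\infty,0)$, $(0,1)$, $(1,\infty)$ as $\nu_k$.

Add a small constant to $R$ so that $0$ and $1$ are not critical values. Since $R(\infty)\in(0,1)$, we can then translate $R$, its poles and the test points to the right until $0<R<1$ on $(-\infty,0]$.

For $j>r$, let $C_j$ be the component of $\{x<x_r:R(x)\notin[0,1]\}$ containing $\rho_{k_j}^-$, and let $x_j$ be its left endpoint. These components are distinct: by (12), neighbors of the same kind are separated by a test point where $0<R<1$. Thus $\sigma_l=\sqrt{x_l}$ defines a strictly decreasing positive sequence of length $n$.

Set $U=RD$ and $V=(1-R)D$. These polynomials are coprime and positive on $(-\infty,0]$, and their real zeros are simple. Define
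$$P(\lambda)=\pm\sqrt{U(0)}\prod_{U(\zeta)=0}\big(1-\lambda/\sqrt\zeta\,\big),$$
choosing conjugate square roots for conjugate zeros. Define $Q$ from $V$ in the same way. Then (P1) holds.

The sign of $H(0)$ is free, as is the sign of each real square root. So the positive zeros of $H$ can be the square roots of any subset of the positive zeros of $UV$, and they are simple. We include $x_n,\dots,x_{r+1}$ in the subset and make the other choices from left to right.

- Include no zero below $x_n$, and choose the sign of $H(0)$ so that (P3) holds at $\sigma_n$.
- For $r<j<n$, the right endpoint of $C_{j+1}$ is a zero of $UV$ in $(x_{j+1},x_j)$. Include or omit it so that (P3) holds at $\sigma_j$.
- For $k\le r$, if $UV$ has a zero in $(x_{k+1},x_k)$, use it in the same way to obtain (P2) at $\sigma_k$.
- If $UV$ has no zero there, then $R$ omits $[0,1]$ on that interval. The interval contains $\rho_k^+$ if $k<r$. If $k=r$, it equals $C_{r+1}$ and contains $\rho_r^-$. Hence $k$ is one of the $k_j$, so $s_k\ne s_{k+1}$. Now (P2) at $\sigma_k$ follows from the condition already imposed at $\sigma_{k+1}$.

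Thus (P1)–(P3) hold. Lemma 4.1(a) and Theorem 3.2 complete the proof. ∎

**Corollary 4.1.** *Let $G\in\mathcal S_n$. Suppose that $n>2r$, or that $s_1=\dots=s_r$. Then equality holds in (1) if and only if the truncated signs agree.*

*Proof.* With mixed truncated signs, (12) requires at least $n-r\ge2$ sign changes in $s_1,\dots,s_{r+1}$. There are at most $r$ changes, and at most one if the retained signs agree. ∎

**Example 4.1.** The order of the truncated signs matters. Let $r=5$, with retained signs $(+,-,+,-,-)$. The truncated signs $(+,+,-,+)$ permit equality, with indices $(5,3,2,1)$. The truncated signs $(+,-,+,+)$ force the same indices, which now violate the spacing condition. Every system in $\mathcal S_9$ with this second pattern satisfies (1) strictly.

## 5. Systems with separated Hankel singular values

Theorem 4.1 fixes the signs and lets the singular values vary. We now fix the leading singular values and let the signs vary. The comparison function below is a classical Chebyshev–Markov rational function; see [1].

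**Theorem 5.1.** *(a) Let $G\in\mathcal S_n$ and $1\le r<n$. If*
$$\sum_{k=1}^r\arcsin\frac{\sigma_{r+1}}{\sigma_k}\le\frac\pi2,\tag{13}$$
*then equality holds in (1) if and only if the truncated signs agree.*

*(b) Any $\sigma_1>\dots>\sigma_{r+1}>0$ that violate (13) are the leading Hankel singular values of a system in $\mathcal S_{r+2}$ that attains (1) at order $r$ with $s_{r+1}\ne s_{r+2}$.*

*Proof.* Fix $j>r$. For $x\le x_j$, write
$$\prod_{k=1}^r\big(\sqrt{x_k-x_j}+\mathrm i\sqrt{x_j-x}\,\big)=E(x)+\mathrm i\sqrt{x_j-x}\;O(x)=\sqrt{D(x)}\,e^{\mathrm i\vartheta(x)}.$$
Here $E$ and $O$ are real polynomials of degrees at most $\lfloor r/2\rfloor$ and $\lfloor(r-1)/2\rfloor$. Both are positive at $x_j$, and $E^2+(x_j-x)O^2=D$.

As $x$ decreases from $x_j$ to $-\infty$, the angle $\vartheta$ increases strictly from $0$ to $r\pi/2$. Also $\vartheta(0)=\sum_k\arcsin(\sigma_j/\sigma_k)$. Define $\xi_1>\dots>\xi_r=-\infty$ by $\vartheta(\xi_l)=l\pi/2$.

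(a) Suppose equality holds and $s_j\ne s_{j+1}$ for some $j>r$. Theorem 3.2 and Lemma 4.1(b) give a pair satisfying (P1) and (P3). Replacing $R$ by $1-R$ if necessary, we have $R(x_j)=0$ and $R(x_{j+1})=1$.

By (13), $\vartheta(0)\le\pi/2$, so $\xi_1\le0<x_{j+1}$. Consider
$$W=R-\sin^2\vartheta=R-1+E^2/D.$$
Using (7), we get
$$W(x_j)=0,\qquad W(x_{j+1})>0,\qquad(-1)^lW(\xi_l)\ge0\quad(1\le l\le r).$$
Substitute $t=1/(x_r-x)$. Then $W$ becomes a polynomial in $t$ of degree at most $r$, divided by a polynomial that is positive for $t\ge0$. The numerator alternates weakly in sign at $r+2$ points and is nonzero at one of them. Its divided difference of order $r+1$ is therefore nonzero, which is impossible.

Hence equality forces the truncated signs to agree. The reverse implication is part of Theorem 3.2.

(b) Take $j=r+1$. Since (13) fails, we have $r\ge2$ and $\xi_1>0$. Put
$$\sigma_{r+2}=\sqrt{\xi_1},\qquad P(\lambda)=(\lambda-\sigma_{r+1})O(\lambda^2),\qquad Q(\lambda)=E(\lambda^2).$$
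Then (P1) holds. The polynomial $EO$ has degree at most $r-1$ and vanishes at $\xi_1,\dots,\xi_{r-1}$. These are thus all of its zeros, and they are simple. Moreover, $E(\xi_1)=0$.

It follows that $H$ is positive on $(\sigma_{r+1},\infty)$ and negative on $(\sigma_{r+2},\sigma_{r+1})$, with simple zeros at $\sigma_{r+1}$ and $\sigma_{r+2}$. So (P2) and (P3) hold for the alternating signs $s_l=(-1)^{r+1-l}$. Lemma 4.1(a) and Theorem 3.2 give the required system. ∎

Example 3.1 is the construction in (b) for $(\sigma_1,\sigma_2,\sigma_3)=(20,13,12)$.

**Corollary 5.1.** *If $G\in\mathcal S_n$ and $\sigma_{k+1}\le0.6\,\sigma_k$ for $1\le k\le r$, then equality holds in (1) if and only if the truncated signs agree.*

*Proof.* On $[0,0.36]$ we have $\arcsin t\le1.025\,t$. The sum in (13) is therefore at most $\arcsin0.6+1.025\sum_{l\ge2}0.6^l<1.567<\pi/2$. ∎

## 6. Conclusion

We have replaced the sufficient sign condition of [12] by an exact criterion for equality in the balanced truncation bound, covering MIMO systems and repeated singular values. For SISO systems with distinct singular values, the sign condition describes exactly the case of equality at frequency zero. Equality with mixed signs is nongeneric, and it occurs for precisely the sign patterns in (12). Condition (13) is the weakest condition on $\sigma_1,\dots,\sigma_{r+1}$ that excludes it. For repeated singular values, Theorem 3.1 still applies, but we have not classified the sign patterns.
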